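# How fast may delays grow in asynchronous monotone iterations?

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study asynchronous iterations of bounded monotone mappings with scalar components, from any starting point and without any contraction property. Nodes update at the ticks of independent Poisson clocks. Links deliver in order, with smooth, deterministic, nondecreasing delays of size at most $D(t)$. We prove that the expected fixed-point residual is $O((1+D(t))^2/\sqrt t)$. On finite state spaces, the probability of not having settled is $O((1+D(t))^3/t)$. When the delays are fixed fractions of a concave profile $D$ with square-integrable derivative, we determine exactly which profiles are tolerated. The expected residual tends to zero for all monotone mappings if and only if $\int^\infty D^{-4}dt=\infty$. All finite-state monotone iterations settle almost surely if and only if $\int^\infty D^{-3}dt=\infty$. The critical growth rates are thus $t^{1/4}$ and $t^{1/3}$.**

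## I. INTRODUCTION

Many distributed algorithms preserve order: a node that receives larger inputs returns a larger output. Examples include dynamic programming, power control, threshold networks, and best responses in games with strategic complementarities. Such mappings often have many fixed points, and their iterations can oscillate. Delays aggravate this, because an oscillation can be stored in the messages in transit.

Under contraction, the effect of delays is well understood. Block-maximum norm pseudo-contractions converge under total asynchronism [1]. Feyzmahdavian and Johansson [2], [3] bounded their convergence rates for bounded and unbounded delays, and [2] lists rates for monotone mappings as an open issue. The classical results for monotone mappings rely on a unique fixed point or a suitably ordered starting point [1].

For arbitrary starting points, the closest work concerns finite systems without delays. A fixed point can always be reached in monotone Boolean networks [4], and an equilibrium in finite games with complementarities [5]. One update sequence of length $O(n^3)$ works for all monotone Boolean networks on $n$ nodes [6]. Consensus times are known when agents apply a common monotone rule to randomly sampled peers [7]. With delays, deterministic models of positive feedback can oscillate for a time exponential in the delay [8].

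This paper quantifies the effect of delays on arbitrary monotone iterations with Poisson update times. For the delays of Assumption 2, we obtain rates that are polynomial in the delay and in the size of the network. For the profiles of Assumption 3, we obtain necessary and sufficient conditions for convergence. In particular, delays $(1+t)^\beta$ with $0\le\beta<1/2$ are tolerated by all monotone mappings exactly when $\beta\le1/4$, and by all finite-state ones exactly when $\beta\le1/3$. Above $1/4$, a single piecewise affine mapping is a counterexample.

Section II introduces the model. Section III proves a general inequality and derives the rates and thresholds. Section IV applies them to power control, and Section V lists open questions.

### A. Notation and Preliminaries

Vectors are ordered componentwise, and $f$ is *monotone* if $x\le y$ implies $f(x)\le f(y)$. All mappings are Borel measurable. We write $[z]=\min\{1,\max\{0,z\}\}$, and $z(t\pm)$ for one-sided limits.

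Besides the $L^2$ isometry for compensated Poisson integrals, we use two standard facts.

- *Mecke's formula* [9]. If $\omega$ is a Poisson process with intensity $\nu$ and $F\ge0$, then $E\sum_{z\in\omega}F(z,\omega\setminus\{z\})=\int EF(z,\omega)\,\nu(dz)$.
- *Watanabe's theorem* [10]. Counting processes with no common jumps and constant intensities in a common filtration are independent Poisson processes.

## II. ASYNCHRONOUS ALGORITHMS INVOLVING MONOTONE MAPPINGS

Let $X=X_1\times\dots\times X_n$, where each $X_i\subseteq[0,1]$ is compact and has at least two points. Let $f:X\to X$ be monotone. The component $f_i$ depends only on $x_i$ and on the $x_j$ with $j\in N_i$, where $i\notin N_i$. Node $i$ updates according to

$$x_i(t)=f_i\big(x_1(\tau_1^i(t)-),\dots,x_n(\tau_n^i(t)-)\big),\qquad t\in T^i,\tag{1}$$

and holds its value between updates. The initial state is arbitrary, and $x(t)=x(0)$ for $t\le0$. This is the iteration of [1], [2] in continuous time.

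Monotonicity gives no guarantee for worst-case update times: the swap $f(x_1,x_2)=(x_2,x_1)$ can oscillate forever under simultaneous updates. We therefore use independent clocks.

**Assumption 1 (Independent Clocks)** *The sets $T^i$ are independent Poisson processes with rates $\lambda_i>0$.*

**Assumption 2 (Nondecreasing Delays)** *We have $\tau_j^i(t)=t-d_j^i(t)$, where $d_i^i=0$ and each $d_j^i\ge0$ is a deterministic $C^1$ function with $0\le(d_j^i)'\le\alpha$ for some $\alpha<1$.*

This includes arbitrary constant delays. Let $D(t)$ be a nondecreasing upper bound on all $d_j^i(t)$. The inverse $\sigma_j^i$ of $\tau_j^i$ gives the arrival time of a message as a function of its sending time. Put

$$\Lambda=\sum_i\lambda_i,\qquad \mu=\max_i\Big(\lambda_i+\sum_{j\in N_i}\lambda_j\Big),\qquad\lambda_{\min}=\min_i\lambda_i.$$

For finite $X$, let $H=\sum_i(|X_i|-1)$, and let $T^\star\le\infty$ be the time from which $x(t)$ stays at a fixed point.

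A bound on the size of the delays cannot replace Assumption 2.

**Example 1** Run the swap from $(0,1)$ with unit rates. Divide time into periods of lengths $2\ln(k+1)$, $k\ge1$, and let both nodes read the state at the start of the current period. The delays are $O(\log t)$. With probability $\prod_k(1-(k+1)^{-2})^2>0$, both nodes update in every period, and the oscillation never ends.

## III. MAIN RESULTS

Let $r_k(s)$ be the change that node $k$ would make if it executed (1) at time $s$. We realize the iteration by giving node $k$ two independent clocks of rate $\lambda_k$. At an *up-tick* it adds $\max\{r_k(s),0\}$ to its state, and at a *down-tick* it adds $\min\{r_k(s),0\}$. Let $T^k$ consist of the up-ticks with $r_k\ge0$ and the down-ticks with $r_k<0$. By Watanabe's theorem these sets satisfy Assumption 1, and the trajectory satisfies (1).

**Definition 1** *An up-weight is a family of nonnegative processes $V_k(s)$, $k=1,\dots,n$, with the following properties.*

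*i) $V_k(s)$ depends only on the ticks strictly before $s$. The paths are left-continuous and piecewise $C^1$, with $V_k(0+)=0$. Both $V_k$ and $V_k'$ have deterministic bounds on bounded intervals.*

*ii) All jumps are downward.*

*iii) If node $j\in N_k$ has an up-tick at time $u$, then $V_k(\sigma_j^k(u)+)\le(\sigma_j^k)'(u)\,V_j(u)$.*

*Its cost is given by*

$$\|V\|_t^2=E\sum_k\lambda_k\int_0^tV_k'(s)^2\,1\{r_k(s)>0\}\,ds.$$

*Down-weights are defined in the same way, with down-ticks and $r_k(s)<0$.*

All our convergence results come from weights that grow large at small cost.

**Theorem 1** *Let Assumptions 1 and 2 hold. Let $V^+$ be an up-weight, $V^-$ a down-weight, and $t>0$.*

*a) If $X$ is finite, then*

$$\sum_k\lambda_kE\big[V_k^\pm(t)\,1\{\pm r_k(t)>0\}\big]\le\tfrac H2\|V^\pm\|_t.$$

*b) Suppose that $t>D(t)$, and fix $i$ and $v>0$. Let $\mathcal A$ be the event that, for both signs, $V_i^\pm(t)\ge v$ and $V_k^\pm(u)\ge v$ at every tick $(k,u)$ of that sign in $[t-D(t),t]$. Then*

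$$E|f_i(x(t))-x_i(t)|\le\Big(\frac1{\lambda_i}+D(t)\Big)\frac{\|V^+\|_t+\|V^-\|_t}{2v}+P(\mathcal A^c).$$

The proof slides one extra tick through time. Its covariance step is of Margulis–Russo type [9]. The use of configuration-dependent weights is inspired by Richthammer's deformed translations of point processes [11].

*Proof:* Fix a monotone $g:X\to[0,1]$ and times $t_1,\dots,t_n\in(0,t]$. Regard $G=g(x_1(t_1),\dots,x_n(t_n))$ as a function of the tick configuration $\omega$. Write $\omega+(k,s)$ for $\omega$ with an extra up-tick at node $k$ and time $s$. Set

$$\gamma_k(s)=G(\omega+(k,s))-G(\omega),\qquad\Delta_k=\gamma_k(t_k-)-\gamma_k(t_k+).$$

We first show that every up-weight satisfies

$$\sum_k\lambda_kE[\Delta_kV_k(t_k)]\le\tfrac12\|V\|_t.\tag{2}$$

Reversing the order on $X$ gives the corresponding inequality for down-weights.

*Step 1: The jumps of $\gamma_k$.* For $j\in N_k$, say that a tick $(k,s)$ *sees* a tick $(j,u)$ if $u<\tau_j^k(s)$. The value of $G$ is determined by the order and signs of the ticks at each node, by which ticks see which, and by which ticks of each node $j$ occur by time $t_j$.

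Every tick writes a nondecreasing function of its inputs and of its node's previous value. By induction over the ticks, inserting an up-tick or raising an input cannot decrease $G$. Hence $\gamma_k$ is a nonnegative step function. As $s$ increases, it can change only in the following four ways.

1. *The extra tick passes another tick of node $k$.* Almost surely, both read the same values from other nodes, and any tick at another node sees both or neither. Let $\phi(z)$ be $f_k$ with these inputs and own state $z$. Since $\phi$ is nondecreasing, composing $z\mapsto\max\{z,\phi(z)\}$ and $z\mapsto\min\{z,\phi(z)\}$ in either order gives $\phi$. Two up-ticks also commute, so there is no jump.
2. *The extra tick begins to see a tick $(j,u)$.* Then $\gamma_k(s+)-\gamma_k(s)$ is nonnegative if $(j,u)$ is an up-tick, and nonpositive otherwise.
3. *Another tick ceases to see the extra tick.* Its input can only decrease, so $\gamma_k(s)-\gamma_k(s-)\le0$.
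4. *The extra tick passes $t_k$.* The jump is $-\Delta_k\le0$.

Almost surely these events occur at distinct $s$, except that one tick may cause both 2 and 3 when delays vanish. Since seeing is defined by a strict inequality, the two half-jumps above remain valid in that case.

*Step 2: Cancellation.* Since $V_k(0+)=0$ and $\gamma_kV_k\ge0$,

$$0\le\int_0^t\gamma_kV_k'\,ds+\sum_{0<s\le t}\big((\gamma_kV_k)(s+)-(\gamma_kV_k)(s-)\big).\tag{3}$$

By ii), the summand at $s=t_k$ is at most $-\Delta_kV_k(t_k)$. Every other summand is at most

$$(\gamma_k(s+)-\gamma_k(s))V_k(s+)+(\gamma_k(s)-\gamma_k(s-))V_k(s).$$

Multiply (3) by $\lambda_k$, sum over $k$, and take expectations. The only positive jump terms are those of type 2 caused by up-ticks.

Fix $k$ and $j\in N_k$, write $\sigma=\sigma_j^k$ and $\tau=\tau_j^k$, and define

$$J(u)=G\big(\omega+(j,u)+(k,\sigma(u)+)\big)-G\big(\omega+(j,u)+(k,\sigma(u))\big)\ge0.$$

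This is the effect of letting the second inserted tick see the first. By iii) and Mecke's formula, the type 2 jumps of $\gamma_k$ caused by up-ticks of $j$ contribute at most

$$\lambda_j\lambda_k\int_{u>0,\ \sigma(u)\le t}E[J(u)V_j(u)]\,\sigma'(u)\,du.$$

The type 3 jumps of $\gamma_j$ caused by up-ticks $(k,s)$ with $s\le t$ undo the same relation. They contribute

$$-\lambda_j\lambda_k\int_{\tau(s)>0,\ s\le t}E[J(\tau(s))V_j(\tau(s))]\,ds.$$

In both formulas we used that $V_j(u)$ is unaffected by ticks at times $\ge u$. The substitution $s=\sigma(u)$ shows that the two contributions cancel. Dropping the other nonpositive terms, except those at $t_k$, gives

$$\sum_k\lambda_kE[\Delta_kV_k(t_k)]\le\sum_k\lambda_kE\int_0^t\gamma_kV_k'\,ds.\tag{4}$$

*Step 3: A covariance bound.* Let $\Pi_k$ count the up-ticks of node $k$, and put

$$I=\sum_k\int_0^tV_k'(s)\,1\{r_k(s)>0\}\,(d\Pi_k(s)-\lambda_kds).$$

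Then $EI=0$ and $EI^2=\|V\|_t^2$. Since $\gamma_k(s)=0$ unless $r_k(s)>0$, Mecke's formula identifies the right side of (4) with $E[GI]=E[(G-\frac12)I]$. The Cauchy–Schwarz inequality proves (2).

*Step 4: Conclusion.* For a), take all $t_j=t$. Let $g(x)$ be the sum of the ranks of the $x_j$ in $X_j$, counted from zero, divided by $H$. Then $\Delta_k\ge1\{r_k(t)>0\}/H$, and (2) applies.

For b), let $G_\theta=f_i\big((x_j(t-\theta d_j^i(t)))_j\big)$ for $0\le\theta\le1$. Almost surely,

$$|f_i(x(t))-x_i(t)|\le|r_i(t)|+|G_0-G_1|.$$

Put $K=(\|V^+\|_t+\|V^-\|_t)/(2v)$. Applying (2) for both signs with $g(x)=x_i$ and all $t_j=t$ gives $E[|r_i(t)|1_{\mathcal A}]\le K/\lambda_i$.

The function $\theta\mapsto G_\theta$ jumps only when some $t-\theta d_k^i(t)$ crosses a tick $(k,u)$. Multiply the size of each jump caused by an up-tick by $V_k^+(u)$, and add. By Mecke's formula, the expected sum is

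$$\int_0^1\sum_k\lambda_kd_k^i(t)\,E\big[\Delta_k^\theta\,V_k^+(t-\theta d_k^i(t))\big]\,d\theta\le\tfrac12D(t)\|V^+\|_t,$$

where $\Delta_k^\theta$ is $\Delta_k$ for $G=G_\theta$. Down-ticks are treated likewise, so $E[|G_0-G_1|1_{\mathcal A}]\le D(t)K$. Outside $\mathcal A$, the residual is at most one. ∎

To construct weights, we measure how long information waits at nodes. An *up-route* to $(k,s)$ is a possibly empty sequence of up-ticks, each seen by the next, with the last one seen from $(k,s)$. The route is *in transit* from each of its ticks until that tick's message reaches the next node. It is *idle* during the rest of $[0,s]$.

Given a step function $c\ge0$, let $W_k^+(s)$ be the minimum, over up-routes to $(k,s)$, of the integral of $c$ over the idle times. Between arrivals, $W_k^+$ grows at rate $c$. When the message of an up-tick $(j,u)$ arrives at time $s$,

$$W_k^+(s+)=\min\{W_k^+(s),W_j^+(u)\}.\tag{5}$$

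Since $(\sigma_j^k)'\ge1$, the family $W^+$ is an up-weight. Down-routes and $W^-$ are defined symmetrically. A first-moment argument, as in first-passage percolation, shows that routes are unlikely to avoid waiting.

**Lemma 1** *Let $0\le a<b$, $D\ge D(b)$, and $\ell=(b-a)/(6(1+\mu D))$. Fix a sign, a node $k$, and a positive $s\in[b-D,b]$. The probability that some route of that sign to $(k,s)$ is idle for less than $\ell$ within $[a,b]$ is at most $e^{1-3\mu\ell}$.*

*Proof:* Take $c=1_{[a,b]}$, $z_k(s)=Ee^{-3\mu W_k(s)}$ and $\kappa=\mu/(1+\mu D)$. For $s\in[a,b]$, an optimal route either is idle throughout $[a,s]$ or has its last arrival in that interval. Mecke's formula and $(\tau_j^k)'\le1$ give

$$z_k(s)\le e^{-3\mu(s-a)}+\sum_{j\in N_k}\lambda_j\int_a^sz_j(\tau_j^k(u))\,e^{-3\mu(s-u)}du,$$

where $z_j=0$ at negative times.

Let $A=\sup_{k,\,s\le b}z_k(s)e^{\kappa(s-a)}<\infty$. For $s\le a$ the expression under the supremum is at most $1$. For $s\ge a$ it is at most a convex combination of $1$ and

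$$A\,\frac{\mu e^{\kappa D}}{3\mu-\kappa}=A\,\frac{e^{\kappa D}}{2+\kappa D}\le\frac e3A,$$

since $\kappa D\le1$. Hence $A\le1$. By Markov's inequality,

$$P(W_k(s)<\ell)\le e^{3\mu\ell-\kappa(b-a-D)}\le e^{1-3\mu\ell}.\qquad∎$$

**Theorem 2** *Under Assumptions 1 and 2, for every monotone $f$, every initial state, and all $i$ and $t>0$,*

$$E|f_i(x(t))-x_i(t)|\le7\Big(\frac1{\lambda_i}+D(t)\Big)\big(1+\mu D(t)\big)\sqrt{\frac\Lambda t}.\tag{6}$$

*If $X$ is finite, then also*

$$P(T^\star>t)\le\frac{200H^2}{t}\Big(\frac1{\lambda_{\min}}+D(t)\Big)\big(1+\mu D(t)\big)^2.\tag{7}$$

*Proof:* Fix $t$, and write $D=D(t)$, $\Gamma=1+\mu D$ and $\kappa=\mu/\Gamma$.

Denote the right side of (6) by $7\eta$. We may assume that $\eta<1/7$. Since $1/\lambda_i+D\ge1/\kappa$, we get $\sqrt{\Lambda t}\le\kappa t/7$. As $\Lambda\ge\kappa$, this also gives $t\ge49/\kappa>D$.

Apply Theorem 1b) with $V^\pm=W^\pm$, $c=1$ and $v=t/(6\Gamma)$. Each cost is at most $\sqrt{\Lambda t}$, so the first term is at most $6\eta$. By Lemma 1 and Mecke's formula,

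$$P(\mathcal A^c)\le2(1+\Lambda D)e^{1-\kappa t/2}\le2\eta\sqrt{\Lambda t}\,e^{1-\kappa t/2}\le\tfrac27\eta\,\kappa t\,e^{1-\kappa t/2}\le\tfrac47\eta.$$

This proves (6).

For (7), let $b^\pm(s)=\sum_k\lambda_kP(\pm r_k(s)>0)$. Fix a sign and put $B=\sup_{s\le t}s\,b^\pm(s)<\infty$. Apply Theorem 1a) at time $s$ to $W^\pm$ with $c=1_{[s/2,s]}$, and use Lemma 1 with $\ell=s/(12\Gamma)$. This yields

$$s\,b^\pm(s)\le6H\Gamma\Big(\int_{s/2}^sb^\pm\Big)^{1/2}+\Lambda s\,e^{1-\kappa s/4}\le6H\Gamma\sqrt B+4H\Gamma,$$

where we used $\Lambda\le n\mu\le H\mu$. Hence $B\le49H^2\Gamma^2$. Thus $b=b^++b^-$ satisfies $b(s)\le98H^2\Gamma^2/s$ for $s\le t$.

Suppose that no state changes during $[t-D,t]$ and that all $r_k(t)$ vanish. Then $x(t)$ is a fixed point, and all later updates read $x(t)$. Therefore, for $t>D$,

$$P(T^\star>t)\le\int_{t-D}^tb(s)\,ds+\frac{b(t)}{\lambda_{\min}}.\tag{8}$$

This gives (7) for $t\ge2D$. For $t<2D$, the bound is trivial. ∎

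Theorem 2 covers delays that are $o(t^{1/4})$, or $o(t^{1/3})$ in the finite case. If $f$ is continuous, compactness turns a vanishing residual into convergence in probability to the set of fixed points. For infinite $X$ we do not claim convergence to a single point.

When the delays share a common profile, the limits of tolerance can be found exactly.

**Assumption 3 (Common Delay Profile)** *We have $d_j^i(t)=\theta_{ij}D(t)$, with constants $\theta_{ij}\in[0,1]$ and $\theta_{ii}=0$. The function $D$ is concave and $C^1$, with $D(0)>0$, $0\le D'\le\frac12$ and $\int_0^\infty D'(t)^2dt<\infty$.*

By concavity, the last condition holds whenever $D(t)=O(t^\beta)$ for some $\beta<1/2$.

**Theorem 3** *Consider (1) under Assumptions 1 and 3.*

*a) If $\int_0^\infty D^{-4}dt=\infty$, then $E\|f(x(t))-x(t)\|_1\to0$ for every monotone $f$ and every initial state.*

*b) If $\int_0^\infty D^{-3}dt=\infty$, then $T^\star<\infty$ almost surely for every monotone $f$ on a finite $X$ and every initial state.*

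*c) Both conditions are necessary. There is a continuous, piecewise affine, monotone mapping on $[0,1]^{100}$ such that, whenever $\int_0^\infty D^{-4}dt<\infty$,*

$$P\big(\|f(x(t))-x(t)\|_1\ge1\text{ for all }t\ge0\big)>0.\tag{9}$$

*There is a monotone mapping on $\{0,1\}^{50}$ for which (9) holds whenever $\int_0^\infty D^{-3}dt<\infty$. Each example has a fixed initial state, fixed rates and fixed $\theta_{ij}\in\{0,1\}$, none of which depends on $D$.*

Part c) also shows that the power $D(t)^2$ in (6) cannot be lowered.

We first record some consequences of Assumption 3. From now on, let $\tau(t)=t-D(t)$, $\sigma=\tau^{-1}$, and $\psi(u)=\sigma(u)-u=D(\sigma(u))$. The function $\psi$ is concave and nondecreasing, and $\psi(\tau(t))=D(t)$. On $[0,\infty)$ we have $D\le\psi\le2D$ and $\psi'\le2D'$.

Concavity of $D$ on $[t,\sigma(t)]$ gives $D'(\sigma(t))\psi(t)\le\psi(t)-D(t)\le D'(t)\psi(t)$. Equivalently,

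$$\tau'(t)\psi(t)\le\psi(\tau(t)),\qquad\frac{\sigma'(t)}{D(\sigma(t))}\le\frac1{D(t)}.\tag{10}$$

Since $\psi$ is concave, the first inequality also holds for each $\tau_j^i(t)=(1-\theta_{ij})t+\theta_{ij}\tau(t)$.

*Proof (of Theorem 3a and 3b):* Put $I_m=[2^m,2^{m+1}]$, $D_m=D(2^{m+1})$ and $\ell_m=2^m/(6(1+\mu D_m))$. On $I_m$ we have $D_m/2\le D\le D_m$.

Call $I_m$ *bad* if some route is idle for less than $\ell_m$ within $I_m$ and ends either at time $2^{m+1}$ or at a tick of its own sign in $[2^{m+1}-D_m,2^{m+1}]$. By Lemma 1, this has probability at most $2(n+\Lambda D_m)e^{1-3\mu\ell_m}$. These probabilities are summable, because $D'\in L^2$ implies $D(t)=O(\sqrt t)$.

If $I_m$ is not bad, every route ending after $2^{m+1}$ is idle for at least $\ell_m$ within $I_m$. To see this, cut the route at $2^{m+1}$ if it is idle then, and otherwise at the tick whose message is in transit.

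Fix $m_0$. Let $\zeta\le\infty$ be the right endpoint of the first bad $I_m$ with $m\ge m_0$. Given $m_1\ge m_0$ and positive numbers $c_m$, set $c=\sum_{m=m_0}^{m_1}c_m1_{I_m}$ and $v_0=\sum_{m=m_0}^{m_1}c_m\ell_m$, and define

$$V_k^\pm(s)=\psi(s)\min\{W_k^\pm(s)/v_0,\,1\}\,1\{s\le\zeta\}.$$

By (5) and (10), these are weights. They equal $\psi(s)$ whenever $2^{m_1+1}<s\le\zeta$. With $\tilde b(s)=\sum_k\lambda_kP(r_k(s)\ne0,\ s\le\zeta)$, their costs satisfy, for all $t$,

$$\|V^\pm\|_t\le\frac1{v_0}\Big(\int\psi^2c^2\,\tilde b\Big)^{1/2}+\varepsilon,\qquad\varepsilon=2\Big(\Lambda\int_{2^{m_0}}^\infty(D')^2\Big)^{1/2}.\tag{11}$$

Both $\varepsilon$ and $P(\zeta<\infty)$ tend to zero as $m_0\to\infty$. Below, $C$ denotes constants independent of $m_1$ and $t$.

For a), take $c_m=D_m^{-3}$ and use $\tilde b\le\Lambda$. The first term in (11) is at most $C(\sum_{m=m_0}^{m_1}2^mD_m^{-4})^{-1/2}$, which vanishes as $m_1\to\infty$. Apply Theorem 1b) with $v=\psi(\tau(t))=D(t)$. Letting $t\to\infty$ and then $m_1\to\infty$, we obtain

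$$\limsup_{t\to\infty}E|f_i(x(t))-x_i(t)|\le\Big(1+\frac1{\lambda_iD(0)}\Big)\varepsilon+P(\zeta<\infty).$$

Now let $m_0\to\infty$.

For b), Theorem 1a) gives

$$\psi(t)\tilde b(t)\le\tfrac H2\big(\|V^+\|_t+\|V^-\|_t\big),\qquad t>2^{m_1+1}.\tag{12}$$

Taking $m_1=m_0$ shows that $\psi\tilde b$ is bounded. Note that $\tilde b$ depends on neither $m_1$ nor $c$.

Insert this bound into (11), now with $c_m=D_m^{-2}$. The first term is at most $C(\sum_{m=m_0}^{m_1}2^mD_m^{-3})^{-1/2}$, which vanishes as $m_1\to\infty$. Hence (12) gives $\limsup\psi\tilde b\le H\varepsilon$. The argument for (8), restricted to $\{\zeta=\infty\}$, then yields

$$P(T^\star=\infty)\le\Big(1+\frac1{\lambda_{\min}D(0)}\Big)H\varepsilon+P(\zeta<\infty).$$

Again let $m_0\to\infty$. ∎

In both counterexamples, a rising front and a falling front travel around a cycle. This mechanism is familiar from transient oscillations in ring networks [12]. We must show that the fronts can stay apart forever. The next lemma bounds the noise accumulated by one front.

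**Lemma 2** *Let $D$ be as in Assumption 3. Let $Q$ be a nondecreasing adapted jump process that vanishes for $t\le0$ and has locally finitely many jumps, each of size at most one. Suppose that*

$$dQ=\rho\,dt+dM,\qquad\rho(t)=\tfrac12\big(1+Q(\tau(t))-Q(t)\big)\ge0,$$

*where $M$ is a martingale with $d\langle M\rangle=q\,dt$. Suppose also that either*

*i) $q\le\rho$ and $\int_0^\infty D^{-3}dt<\infty$, or*

*ii) $q\le\rho^2$ and $\int_0^\infty D^{-4}dt<\infty$.*

*Then there is a countable family of deterministic functions such that, almost surely, $\sup_t|Q(t)-\varphi(t)|\le2$ for some member $\varphi$.*

*Proof:* *The mean speed.* The function $y=E\rho$, extended by zero to negative times, satisfies $2y'=\tau'y(\tau)-y$ for almost every $t>0$. By (10), the function $\bar y=1/(\psi+4)$ satisfies

$$\tau'\bar y(\tau)-\bar y\le-\frac{4D'}{(\psi+4)^2}\le2\bar y'.$$

Comparison on successive delay intervals gives $y\le C\bar y\le C/D$.

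*An averaging kernel.* There is a $C^1$ function $a$ with

$$0\le a\le\frac2D,\qquad a(t)+\frac12\int_t^{\sigma(t)}a(s)\,ds=1.\tag{13}$$

To construct it, fix $T$ and set $a=C_T/D$ on $[T,\sigma(T)]$, with $C_T$ chosen so that the identity holds at $T$. Since $\int_T^{\sigma(T)}D^{-1}\ge1$, we have $C_T\le2$.

Continue $a$ backward by $2a'=a-\sigma'a(\sigma)$, which preserves the identity. Each $a(t)$ is a convex combination of $a(T)$ and later values of $\sigma'a(\sigma)$, so the bounds are preserved by (10). These functions are uniformly Lipschitz. A subsequential limit as $T\to\infty$ satisfies (13), and hence the differential equation.

*The accumulated noise.* The process $Z=Q-EQ$ satisfies $dZ=\frac12(Z(\tau)-Z)\,dt+dM$. Differentiation shows that

$$h(t):=a(t)Z(t)+\frac12\int_t^{\sigma(t)}a(s)Z(\tau(s))\,ds=\int_0^ta\,dM.$$

By (13), $h(t)$ is an average of $Z$ over $[\tau(t),t]$. Since $\rho\ge0$, both $Q$ and $EQ$ increase by at most one on this interval. Thus $|Z-h|\le1$.

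We claim that $h$ is bounded in $L^2$. In case i), $Eh^2\le4\int_0^\infty yD^{-2}<\infty$.

In case ii), put $S(t)=\int_0^tD^{-2}E\rho^2$. Then $Eh^2\le4S$ and $EZ^2\le2+8S$. Consider

$$\mathcal E(t)=E\Big[Z(t)^2+\frac12\int_t^{\sigma(t)}Z(\tau(s))^2ds\Big].$$

Using $\frac12(Z(\tau)-Z)=\rho-y$ and $\sigma'=1+\psi'$, we find

$$\mathcal E'=-2E(\rho-y)^2+Eq+\tfrac12\psi'EZ^2\le-E\rho^2+2y^2+D'EZ^2.$$

Since $\mathcal E\ge0$, $\mathcal E(0)=0$ and $D^{-2}$ is nonincreasing, we have $\int_0^tD^{-2}\mathcal E'\ge0$. Therefore

$$S(t)\le C\int_0^\infty D^{-4}+\int_0^t\frac{D'}{D^2}(2+8S).$$

As $\int_0^\infty D'/D^2\le1/D(0)$, Gronwall's inequality bounds $S$. This proves the claim.

The martingale $h$ therefore converges almost surely, and its jumps are at most one. Its path is thus within uniform distance one of a member of a fixed countable dense subset of $C([0,\infty])$. Adding $EQ$ to the members of this subset gives the required family. ∎

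*Proof (of Theorem 3c):* *The Boolean example.* Take $f_j(x)=x_{j-1}$ on $\mathbb Z/50\mathbb Z$, with rates $\frac12$ and delay $D$ on every link. Start with zeros at $0,\dots,24$ and ones elsewhere.

First run the same rule on $\mathbb Z$, with ones initially at the negative sites. Let site $j$ update at the up-ticks of node $j\bmod50$, and let $Q(t)$ count the sites that have switched to one. The next site switches at rate $\frac12$ if $Q(\tau(t))=Q(t)$. Otherwise $Q(\tau(t))=Q(t)-1$, and the rate is zero. Hence Lemma 2i) applies.

Let $\tilde Q$ be the independent copy in which site $j$ uses the down-ticks of node $j+25$. For some deterministic $\varphi$, the event $\sup|Q-\varphi|\le2$ has positive probability. By independence, so does the event $\sup|Q-\tilde Q|\le4$.

On this event, a rising front at $Q$ and a falling front at $25+\tilde Q$ never meet on the cycle. By induction over the ticks, they describe the iteration there. The state is never a constant vector, which proves (9).

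*The continuous example.* Index the nodes by $(e,j)\in\{1,2\}\times\mathbb Z/50\mathbb Z$, take unit rates, and let

$$f_{e,j}(x)=\Big[x_{e,j-5}+\frac12\sum_{|k-j|\le4}(x_{1,k}+x_{2,k})-\frac92\Big].\tag{14}$$

A node reads its own layer $e$ without delay, and the other layer $\bar e$ with delay $D$. Both layers start as in the Boolean example. The mapping is monotone and commutes with $x\mapsto\mathbf 1-x$.

We define a single front on $\{1,2\}\times\mathbb Z$. Start from $\xi_{e,j}=[-j]$, and put

$$Q_e=\sum_{j\ge0}\xi_{e,j},\qquad Y_e(t)=\tfrac12\big(1+Q_e(t)+Q_{\bar e}(\tau(t))\big),\qquad Q=\tfrac12(Q_1+Q_2).$$

At each up-tick of node $(e,j\bmod50)$, set $\xi_{e,j}(t)=[Y_e(t-)-j]$.

By induction, $\xi$ and $Y_e$ are nondecreasing in time, and $\xi_{e,j}\le[Y_e-j]$. Summing over $j\ge0$ gives $Q_e\le Y_e$, that is, $Q_e(t)\le Q_{\bar e}(\tau(t))+1$. Consequently,

$$|Q_1-Q_2|\le1,\qquad Q(t)\le Q(\tau(t))+1,\qquad|Y_e-Q|\le\tfrac12.\tag{15}$$

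The jumps of $Q$ that the different clocks would cause are nonnegative, and they sum to

$$\tfrac12\sum_e(Y_e-Q_e)=\tfrac12\big(1+Q(\tau)-Q\big)=\rho.$$

The sum of their squares is at most $\rho^2$. Hence Lemma 2ii) applies.

Next we show that the front can stay narrow. Let $s_0=0$ and $s_{k+1}=s_k+D(s_k)/2$. Let $\mathcal R$ be the event that all 100 up-clocks tick in every $(s_k,s_{k+1}]$. This event has positive probability, since

$$\sum_ke^{-D(s_k)/2}\le C\sum_kD(s_k)^{-3}\le C'\int_0^\infty D^{-4}<\infty.$$

If $\tau(t)\ge0$, then $(\tau(t),t]$ contains one of these intervals. On $\mathcal R$, (15) therefore gives

$$[Q(t)-\tfrac32-j]\le\xi_{e,j}(t)\le[Q(t)+\tfrac12-j].$$

This also holds when $\tau(t)<0$, because then $Q(t)\le1$. Let $p$ be the least integer exceeding $Q(t)-\frac72$. Throughout $[\tau(t),t]$, all sites $j<p$ have value one and all sites $j\ge p+4$ have value zero. Call $\{p,\dots,p+3\}$ the *zone* of the front.

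On such data, rule (14) returns exactly $[Y_e-j]$. For $j<p$, both expressions equal one. For $j>p+4$, both equal zero. For $p\le j\le p+4$, we have $\xi_{e,j-5}=1$, and the two window sums are $Q_e(t)-j+4$ and $Q_{\bar e}(\tau(t))-j+4$.

Now take an independent copy $\tilde\xi$, driven by the down-ticks and shifted by 25 sites as before. For some deterministic $\varphi$, the event $\mathcal R\cap\{\sup|Q-\varphi|\le2\}$ has positive probability. With positive probability it occurs for both copies. The two zones on the cycle are then always separated by more than ten sites on each side.

Rule (14) reads ten consecutive positions, so no node reads both zones. A node near the rising front responds only to up-ticks, and a node near the falling front only to down-ticks. By induction over the ticks, the iteration agrees with $\xi$ around the first zone and with the shifted $\mathbf 1-\tilde\xi$ around the second. It is constant on each arc between them.

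Finally, evaluating (14) on the current state gives $f_{e,j}(x(t))=[Q(t)+\frac12-j]$ around the rising front. The residuals there sum to $\sum_e(Q+\frac12-Q_e)=1$, which proves (9). ∎

The two cases of Lemma 2 explain the two exponents. A Boolean front makes about one unit jump per delay interval. A real-valued front can spread this movement over about $D$ updates, which reduces the variance by a further factor of $D$.

## IV. ASYNCHRONOUS POWER CONTROL WITH DISCRETE POWER LEVELS

In wireless power control, user $i$ needs a power of at least $I_i(p)$, where the interference function $I$ is monotone. The convergence theory of [13] additionally assumes scalability, and the rates in [2] assume contractivity. Rounding to a finite set of power levels can destroy both properties, but it preserves monotonicity.

Suppose that each of $n$ users has $L\ge2$ levels. At an update, a user selects the lowest level that meets its requirement, computed from delayed data, or the highest level if none does. After rescaling, Theorem 2 gives the following result.

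**Corollary 1** *Let $I$ be monotone, and let each user be affected by at most $m$ others. Suppose that the users have independent unit-rate Poisson clocks, know their own current power, and observe the others with constant delays of at most $D$. Then, from any initial powers,*

$$P(T^\star>t)\le\frac{200\,n^2(L-1)^2(1+D)\big(1+(m+1)D\big)^2}{t}.$$

The same bound holds for best-response dynamics in finite supermodular games with $L$ totally ordered strategies per player, when players select their least best response. The limit is then a pure Nash equilibrium.

For fixed $m$ and $L$, the time scale $n^2D^3$ cannot be improved.

**Example 2** Place an even number $n$ of users on a cycle, with $I_j(p)=0.9\,p_{j-1}+0.05$, levels $\{1,2\}$, and constant delay $D\ge1$. Although $I$ is a contraction, the rounded update is $p_j\leftarrow p_{j-1}$.

Start with $n/2$ consecutive users at each level. Until the two fronts interfere, their $k$th steps occur at times $(k-1)D+S_k$ and $(k-1)D+\tilde S_k$. Here $S_k$ and $\tilde S_k$ are independent sums of $k$ unit exponential variables.

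The fronts do not interfere as long as $|S_k-\tilde S_k|<nD/2$. By Kolmogorov's inequality, this holds for all $k\le\lfloor n^2D^2/16\rfloor$ with probability at least $\frac12$. Thus

$$P\Big(T^\star\ge\big(\lfloor n^2D^2/16\rfloor-1\big)D\Big)\ge\tfrac12.$$

## V. CONCLUSIONS AND FUTURE DIRECTIONS

With independent Poisson clocks and smooth nondecreasing delays, monotonicity alone gives explicit convergence rates for bounded asynchronous iterations with scalar components. For the common profiles of Assumption 3, universal convergence of the residual is equivalent to $\int^\infty D^{-4}dt=\infty$. Universal settling on finite state spaces is equivalent to $\int^\infty D^{-3}dt=\infty$.

Our proofs use both the Poisson law and in-order delivery. They leave open whether polynomial bounds hold for general renewal clocks, or for independent random delays that reorder messages. Example 1 shows that some restriction on delay fluctuations is needed.
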